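# Status hierarchy and group cooperation: Evolution without honest signals when members decide in turn

Claude

*Autonomous unpublished manuscript*

## Abstract

Mark (2018) and Lee, Chang and Chiang (2020) explain cooperation by status hierarchy in models where defectors cannot imitate the signals of cooperators. This paper removes that restriction. The game is a one-shot linear public goods game among $n$ strangers. Members decide after their superiors, hear whether any superior has shirked, and know whether they are leaders but not their exact rank. The population is large, mutations are rare, the strategy set is finite, and intended contributions fail with a small positive probability.

First, for every acyclic hierarchy, I find the exact benefit-to-cost ratio above which evolution selects cooperation. Its least value is 2 at every group size, and only a chain attains it. Among single-leader hierarchies, the threshold rises with the hierarchy measure used by Lee et al.

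Second, I let leaders nominate themselves through costless signals, with a hidden random order within each level and every deterministic contribution rule permitted. When the ratio exceeds 2, a single behavior is selected: claim leadership with probability $1/n$, and contribute exactly when one leader has emerged and nobody has yet shirked. This holds for every finite menu of claiming probabilities containing $0$, $1/n$ and $1$. The status cooperator that the earlier models postulate is thus obtained as an outcome of evolution.

## 1 INTRODUCTION

Can status differences make cooperation evolve among unrelated individuals? Mark (2018) proposed that they can. His *status cooperators* claim leadership with probability $1/n$ in a group of $n$, and contribute to a public good if exactly one leader emerges. Lee, Chang and Chiang (2020) admitted several leaders and let the probability of contributing increase with a network measure of hierarchy. They closed by asking which of the many other hierarchical structures help or hinder cooperation, and by what mechanism.

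Both models set status cooperators against a single rival, who never claims status and never contributes. A free rider who signals like a cooperator would always do better. A recent critique argues that Mark's result depends on assumptions favorable to cooperation, and recovers his insight for a milder dilemma ("Can status evolve to organize cooperation?", 2026; I rely on its abstract). The question is therefore whether status can organize cooperation in a full social dilemma when deception is available.

This paper shows that it can, provided that the hierarchy carries information about conduct. I keep the payoffs, the single encounter and random mixing. I change the contribution stage, so that members decide in order of rank and news of shirking travels downward. Members know whether they lead, but nothing more about their rank. All results concern finite strategy sets in a large population with rare mutations and occasional failures to contribute.

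Theorem 1 and Corollary 1 treat an arbitrary acyclic hierarchy. Two scores decide the outcome: how many members a leader reaches *exclusively*, and how many a follower reaches. If both exceed $n$ times the cost-to-benefit ratio, conditional cooperation takes over from any starting strategy. It needs a number of mutations linear in the population size, and it lasts for an exponential number. If either score falls short and mistakes are sufficiently rare, cooperation vanishes in the long run.

Theorem 2 lets signaling choose the leaders, with a hidden random order within each level. Individuals may mimic, always claim, never claim, or follow any deterministic contribution rule. Suppose that the benefit-to-cost ratio exceeds 2, that mistakes are sufficiently rare, and that the claiming probabilities $0$, $1/n$ and $1$ are among those available. Then evolution selects both Mark's probability $1/n$ and his single-leader rule, with the proviso that members stop contributing once someone has shirked.

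## 2 STATUS, EXAMPLE AND COOPERATION: AN EVOLUTIONARY ACCOUNT

### 2.1 Leading by example

Those of high status are watched by others. Henrich, Chudek and Boyd (2015) built a theory of cooperation on followers' tendency to copy a prestigious leader. Under pure self-interest, however, anyone who knows that she is last has no reason to contribute, and cooperation unravels from the bottom.

Nishihara (1997) showed how to stop the unraveling. If players move in an unknown order and learn only whether someone has defected, cooperation can be a Nash equilibrium. I borrow this information structure from him. Gallice and Monzón (2019) obtained cooperative equilibria when players observe their immediate predecessors, and the ratio 2 already appears there as an equilibrium condition. Anwar, Bruno, Foucart and SenGupta (2023) extended their model to sequences of groups.

Universal defection remains an equilibrium in these games, so such results do not say what evolves. Indeed, Proposition 1 below shows that when rank is completely hidden and mistakes are rare, evolution selects defection.

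### 2.2 The status models: contributions, limitations, and the present extensions

Mark's insight was that a visible leader can set cooperation in motion. Lee et al. added the representation of a hierarchy as a directed graph, summarized by the reaching centralities of Mones, Vicsek and Vicsek (2012). Both ideas are used below.

Their models have three limitations. First, signals are honest by assumption. With simultaneous contributions this cannot be repaired, since signaling like a cooperator and keeping one's endowment dominates cooperating. Second, the link from hierarchy to cooperation is postulated. Third, the required benefit grows with the group. In the version of Mark's game worked out by Lee et al., resisting defectors takes a benefit-to-cost ratio of about $2n/3$ (Section 5.3).

The analysis uses three known ideas. Mistakes can make conditional cooperation strictly stable (Boyd, 1989). Neutral mutants can prepare the way for advantageous ones (van Veelen, 2012). Long-run outcomes can be identified by comparing the difficulty of leaving a set of states with that of entering it (Ellison, 2000).

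## 3 THE MODEL

Section 3.1 defines the two scores. Section 3.2 studies evolution in a given hierarchy, and Section 3.3 adds status signaling.

Throughout, a group has $n\ge3$ members. A contribution costs $c$ and creates a benefit $b$ that is shared equally. Put
$$r=b/c,\qquad \alpha=r/n,\qquad 1<r<n.$$
In units of $c$, each member receives $\alpha$ for every contribution made in the group and pays 1 if she contributes.

Each intended contribution fails independently with probability $\varepsilon$, and $\theta=1-\varepsilon$. A failed contribution costs nothing and looks like shirking. Nobody contributes by accident.

### 3.1 The reach scores $\lambda_1$ and $\lambda_2$

A *hierarchy* is a directed acyclic graph $G$ on $n$ positions with at least one edge. One position is a *superior* of another if a directed path leads from the first to the second. The $x$ positions without superiors are the *leaders*, and the rest form the set $F$ of *followers*. Follower $v$ has $t_v\ge1$ leaders and $a_v\ge0$ followers among her superiors.

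Members are assigned to positions uniformly at random, and each learns only whether she is a leader. She decides after all her superiors. A follower also learns whether at least one superior did not contribute, in which case she is *alarmed*.

Everyone below an alarmed member is already alarmed. Her action therefore influences nobody, and **contributing when alarmed is a pure loss of $1-\alpha$**.

Define
$$
\lambda_1=\lambda_1(\varepsilon)=1+\frac1x\sum_{v\in F:\,t_v=1}\theta^{1+a_v},
\qquad
\lambda_2=\lambda_2(\varepsilon)=\frac{\sum_{v\in F}\theta^{t_v+a_v}(1+a_v)}{\sum_{v\in F}\theta^{t_v+a_v}}. \tag{1}
$$
Thus $\lambda_1(0)$ is the mean number of members that a leader reaches and no other leader does, counting herself. Counting comparable pairs of followers in two ways shows that $\lambda_2(0)$ is the mean number of members that a follower reaches, again counting herself.

### 3.2 Random mixing in a given hierarchy

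**Population dynamics.** Groups are drawn at random from a population of size $N$. An individual copies a randomly chosen other with probability $(1+e^{-\beta d})^{-1}$, where $d$ is the other's advantage in expected payoff and $\beta>0$ is fixed (Traulsen, Nowak and Pacheco, 2006).

Mutations are rare, so each mutant fixes or dies out before the next appears (Fudenberg and Imhof, 2006). The resident strategy is then a Markov chain on a finite set, with one step per mutation. It moves from $\sigma$ to $\tau\neq\sigma$ with probability $M(\sigma,\tau)\rho_N(\sigma,\tau)$. Here $M$ is any fixed mutation matrix with positive entries, and $\rho_N$ is the fixation probability. Write $\mu_N$ for the stationary distribution. Limits are taken as $N\to\infty$, and constants may depend on everything except $N$.

For a move $\sigma\to\tau$, let $\Delta(f)$ be a member's gain from using $\tau$ instead of $\sigma$ when each other member independently uses $\tau$ with probability $f$ and $\sigma$ otherwise. Put
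$$I(s)=\int_0^s\Delta(f)\,df,\qquad R(\sigma,\tau)=\max_{0\le s\le1}\,(-I(s)).$$
The number $R\ge 0$ is the *resistance* of the move. It is positive if $\Delta(0)<0$ or $I(1)<0$. A move is called

- *favored* if $\Delta>0$ on $[0,1]$;
- *weakly favored* if $I>0$ on $(0,1]$;
- *neutral* if $\Delta\equiv0$.

All three kinds have zero resistance. For a set $U$ of strategies, let $R(U)$ be the least resistance, and $\varphi_N(U)$ the greatest fixation probability, of a move leaving $U$. The next two lemmas are standard in substance and are proved in Section 5.1.

**Lemma 1.** *There are constants $C_1,C_2>0$ with*
$$C_1N^{-1}e^{-\beta NR}\le\rho_N\le C_2e^{-\beta NR}.$$
*For a favored move, $\rho_N$ is bounded away from 0. For a weakly favored move, $N\rho_N\to\infty$. For a neutral move, $\rho_N=\Theta(1/N)$. If $\Delta(0)\le0$, then $\rho_N\to0$.*

**Lemma 2.** *If $\sigma_0\notin U$ and $\sigma_0\to\dots\to\sigma_k\in U$ is a path of moves, then*
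$$\mu_N(\sigma_0)=O\Big(\varphi_N(U)\Big/\prod_{i<k}\rho_N(\sigma_i,\sigma_{i+1})\Big).$$
*In particular, $\mu_N(\sigma_0)\to0$ if the total resistance of the path is less than $R(U)$.*

For fixed intended behavior, $\Delta$ is a polynomial in $f$ and $\varepsilon$. Resistances are therefore continuous in $\varepsilon$, and a move that is favored at $\varepsilon=0$ remains favored for small $\varepsilon$.

**Strategies.** A member can be a leader, an unalarmed follower or an alarmed follower. A strategy gives each situation an intended probability of contributing, taken from an arbitrary finite set $Q\subset[0,1]$ containing 0 and 1. All combinations are allowed. I denote a strategy by its three realized probabilities $(u,y,z)\in(\theta Q)^3$.

Conditional cooperation is $\sigma^*=(\theta,\theta,0)$, and defection is $D=(0,0,0)$. The strategies under which nobody ever contributes form the set $U_0=\{u=z=0\}$.

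**Theorem 1.** *Let $G$ be any hierarchy and let $0<\varepsilon<1$.*

*(a) Suppose $r>n/\lambda_1$ and $r>n/\lambda_2$. From any initial strategy, the population reaches $\sigma^*$ after $O(N)$ mutations in expectation. Its expected stay there is exponential in $N$, and $\mu_N(\sigma^*)\to1$.*

*(b) If $r<n/\lambda_1$, the expected time to leave $U_0$ is exponential in $N$. If $r<n/\lambda_1(0)$ and $\varepsilon$ is small enough, then $\mu_N(U_0)\to1$.*

*(c) If $r<n/\lambda_2$ and $r\ne n/\lambda_1$, then $\mu_N(U_0)\to1$.*

*Proof.* Suppose everyone uses $(u,y,z)$. Follower $v$ is unalarmed exactly when all her superiors contribute, and each of them is then unalarmed too. This has probability $q_v=u^{t_v}y^{a_v}$, with $0^0=1$. The expected number of contributions is
$$g=xu+\sum_{v\in F}\big[z+(y-z)q_v\big].$$

A member drawn from a mixture of $\sigma$ and $\tau$ behaves like $(1-f)\sigma+f\tau$, because she acts once and her type is independent of what she observes. The expected number of contributions is affine in the probabilities used at any one position, and its gradients at the $n$ positions sum to $\nabla g$. Averaging over the focal member's position and subtracting her own cost gives
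$$n\Delta(f)=\Gamma\big((1-f)\sigma+f\tau\big)\cdot(\tau-\sigma), \tag{2}$$
where $\Gamma=(\Gamma_u,\Gamma_y,\Gamma_z)$ is given by
$$
\begin{aligned}
\Gamma_u&=-(1-\alpha)x+\alpha(y-z)\sum_{v\in F}t_vu^{t_v-1}y^{a_v},\\
\Gamma_y&=-(1-\alpha)\sum_{v\in F}q_v+\alpha(y-z)\sum_{v\in F:\,a_v\ge1}a_vu^{t_v}y^{a_v-1},\\
\Gamma_z&=-(1-\alpha)\sum_{v\in F}(1-q_v).
\end{aligned}\tag{3}
$$
Five facts follow. Throughout the paper, a move that would change nothing is skipped.

1. Since $q_v\le\theta<1$, we have $\Gamma_z<0$. Lowering $z$ to 0 is always favored.

2. Moves within $U_0$ are neutral. At $D$ we have $\Gamma_u<0$, $\Gamma_y=0$ and $\Gamma_z<0$, so every mutant outside $U_0$ meets positive resistance. Hence $\varphi_N(\{D\})=O(1/N)$.

3. The move $(u,0,0)\to D$ is favored.

4. Let $u,y>0$ and $z=0$. With $a^*=1/\alpha-1>0$,
$$y^{-a^*}\Gamma_y(u,y,0)=\alpha\sum_{v\in F}u^{t_v}(a_v-a^*)\,y^{a_v-a^*}.$$
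Every term is nondecreasing in $y$. By acyclicity some follower has $a_v=0$, and her term is strictly increasing. Also $\Gamma_y(u,0,0)<0$. So raising $y$ to $\theta$ is favored if $\Gamma_y(u,y,0)>0$. Lowering $y$ to 0 is favored if $\Gamma_y(u,y,0)<0$, and weakly favored if $\Gamma_y(u,y,0)=0$. At $\sigma^*$, the sign of $\Gamma_y$ is that of $\alpha\lambda_2-1$.

5. The function $\Gamma_u(u,\theta,0)$ is nondecreasing in $u$ and equals $x(\alpha\lambda_1-1)$ at $u=0$. From $(u,\theta,0)$, therefore, either raising $u$ to $\theta$ or lowering it to 0 has zero resistance. If $\alpha\lambda_1>1$, raising it is favored.

*Part (a).* At $\sigma^*$ we have $\Gamma_u>0$, $\Gamma_y>0$ and $\Gamma_z<0$. By (2), every mutant has $\Delta(0)<0$. So $R(\{\sigma^*\})>0$, and the expected stay is exponential.

Take any strategy and lower $z$ to 0. If $u=0$, move neutrally to $D$. If $u>0$, facts 3–5 lead to $D$ or to $\sigma^*$. This takes at most three moves, and all but at most one are favored. By Lemma 1, the chain reaches $\{D,\sigma^*\}$ within three steps with probability $\Omega(1/N)$. It therefore does so in expected time $O(N)$.

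From $D$, consider the path
$$D\to(0,\theta,0)\to\sigma^*.$$
Its first move is neutral and its second is favored. The chain leaves $D$ in expected time $O(N)$. By fact 2, when it leaves, it follows this path with probability bounded away from 0. The expected time to reach $\sigma^*$ is thus $O(N)$. All the paths used have zero resistance, so Lemma 2 gives $\mu_N(\sigma^*)\to1$.

*Part (b).* At $(0,y,0)$ we have
$$\Gamma_u\le x(\alpha\lambda_1-1)<0,\qquad\Gamma_y=0,\qquad\Gamma_z=-(1-\alpha)|F|.$$
Hence $R(U_0)>0$, which proves the first claim.

If $\alpha\lambda_1(0)<1$, the same holds at $\varepsilon=0$, so $R(U_0)$ stays bounded away from 0 as $\varepsilon\to0$. By facts 1 and 3–5, every strategy has a path of zero resistance to $U_0$ or to $\sigma^*$. From $\sigma^*$, continue with
$$\sigma^*\to(\theta,\theta,\theta)\to D. \tag{4}$$
The first move has resistance $O(\varepsilon)$ by (3), and the second is favored. Lemma 2 applies for small $\varepsilon$.

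*Part (c).* Both moves in $\sigma^*\to(\theta,0,0)\to D$ are now favored. If $\alpha\lambda_1<1$, every strategy thus has a path of zero resistance to $U_0$, while $R(U_0)>0$. Lemma 2 gives the claim.

Suppose $\alpha\lambda_1>1$. Every strategy with $u>0$ has a path to $D$, possibly through $\sigma^*$, consisting of favored moves and at most one weakly favored move. A strategy $(0,y,z)$ with $z>0$ has a favored move directly to $D$. Lemmas 1 and 2 with $U=\{D\}$ give $\mu_N(\sigma)=O(1/N)\cdot o(N)\to0$ for every $\sigma\notin U_0$. ∎

The theorem yields one threshold for each hierarchy. To compare it with the measure of Lee et al., let $c_R(v)$ be the fraction of the other $n-1$ positions that $v$ reaches. Their measure is
$$GRC(G)=\frac1{n-1}\sum_v\big[c_R^{\max}-c_R(v)\big].$$

**Corollary 1.** *Put*
$$r^*(G)=\frac{n}{\min\{\lambda_1(0),\lambda_2(0)\}}.$$
*For all sufficiently small $\varepsilon>0$, we have $\mu_N(\sigma^*)\to1$ if $r>r^*(G)$, and $\mu_N(U_0)\to1$ if $r<r^*(G)$.*

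*Always $r^*(G)\ge2$, with equality exactly when $G$ is a chain, meaning that its positions are linearly ordered. If $G$ has a single leader, then*
$$\frac1{r^*(G)}=1-\frac{n-1}{n}\,GRC(G). \tag{5}$$

*Proof.* If $r>r^*$, use (a) and continuity. If $r<n/\lambda_1(0)$, use (b). If $r<n/\lambda_2(0)$, use (c). Its condition $r\ne n/\lambda_1(\varepsilon)$ holds for small $\varepsilon>0$, because $\lambda_1$ is either strictly decreasing or identically 1.

Let $m=|F|$. Then $\lambda_2(0)\le1+\binom m2/m=(m+1)/2\le n/2$. Equality throughout requires one leader and linearly ordered followers, and in that case $\lambda_1(0)=n$.

A single leader reaches everyone, so $\lambda_1(0)=n$ and $c_R^{\max}=1$. Then $GRC(G)=1-(\lambda_2(0)-1)/(n-1)$, which is (5). ∎

The table gives examples. A threshold of $n$ means that cooperation is selected nowhere in the dilemma range.

| Hierarchy | $\lambda_1(0)$ | $\lambda_2(0)$ | $r^*$ |
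|---|---|---|---|
| One chain | $n$ | $n/2$ | $2$ |
| $x$ separate chains of equal length at least 2 | $n/x$ | $n/(2x)$ | $2x$ |
| $x\ge2$ joint leaders above one chain | $1$ | $(n-x+1)/2$ | $n$ |
| One leader above $n-1$ equals | $n$ | $1$ | $n$ |
| $x\ge2$ joint leaders above $n-x$ equals | $1$ | $1$ | $n$ |

Theorem 1(a) does not need small $\varepsilon$. For a chain with $n=100$ and $\varepsilon=0.01$, equation (1) gives $\lambda_1\approx63.4$ and $\lambda_2\approx41.9$. Cooperation evolves once $b/c>2.39$, and about 63% of members then contribute. The stability condition for Mark's game in Section 5.3 requires $b/c>66.9$ at this size.

Both parts of the assumption on what members know are needed. Define a member's *depth* as the length of the longest directed path ending at her position.

**Proposition 1.** *Let $G$ be any hierarchy.*

*(i) Suppose members know their depth and may condition on it, and $0<\varepsilon<1$. Then every strategy under which somebody contributes has a favored mutant.*

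*(ii) Suppose members do not know whether they lead, so that $u=y$ in every strategy. Then $\mu_N(D)\to1$ for all sufficiently small $\varepsilon>0$.*

The proof is in Section 5.2.

### 3.3 Self-nominated leaders

Now let the members choose their leaders. Fix a number of rounds $T\ge1$. In each round, every member independently claims leadership with her own probability $p$, at no cost. Signaling stops as soon as a round has exactly one claimant. If no round does, the outcome of round $T$ stands. The case $T=1$ is the signaling stage of Lee et al.

Let $x\in\{0,\dots,n\}$ be the final number of claimants. Claimants and non-claimants form two *levels*. Claimants decide first, and within each level members decide in a uniformly random order that they do not observe. The *first level* consists of the claimants if $x\ge1$ and of everyone if $x=0$. A member is alarmed if anyone before her did not contribute.

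A strategy has two parts:

- a claiming probability $p$ from a finite set $P\subset[0,1]$ that contains $0$, $1/n$ and $1$;
- an action, to contribute or not, for each possible combination of $x$, own level and alarm status.

All such strategies are allowed, and any can mutate into any other. Write $D_p$ for the strategy that claims with probability $p$ and never contributes. Mark's defector is $D_0$, and the perfect mimic is $D_{1/n}$.

Let $\mathcal M$ be the set of *status cooperators*. They claim with probability $1/n$ and contribute exactly when $x=1$ and they are not alarmed. The action of an unalarmed non-claimant when $2\le x\le n-1$ is left arbitrary. That situation never arises among status cooperators, so all strategies in $\mathcal M$ behave identically.

**Theorem 2.** *Fix $n\ge3$, $T$, $P$ and $r$. For all sufficiently small $\varepsilon>0$,*
$$\mu_N(\mathcal M)\to1\quad\text{if }2<r<n,\qquad\qquad\mu_N(\mathcal M)\to0\quad\text{if }1<r<2.$$

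Among status cooperators, a single leader emerges with probability
$$\Pi=1-\big(1-(1-1/n)^{n-1}\big)^T\ \ge\ 1-(1-1/e)^T.$$
The share of members who contribute is $\Pi\,n^{-1}\sum_{j=1}^n\theta^j$. This can be brought arbitrarily close to 1 by taking $T$ large and then $\varepsilon$ small.

The idea of the proof is that cooperation collapses through *forgiving* mutants, who contribute even when alarmed. Selection against forgiveness at an outcome $x$ is proportional to the probability of that outcome. Among the outcomes $1,\dots,n-1$, none can be made more likely than a single leader at $p=1/n$. The unanimous outcomes can be more likely, but cooperation that rests on them alone can be exploited by a mutant who signals differently.

*Proof.* Assume $r>2$ in Steps 2 and 3.

**Step 1: signaling probabilities.** Let $\pi(p_1,\dots,p_n)$ be the probability that a round has exactly one claimant. Then
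$$\frac{\partial\pi}{\partial p_i}=\prod_{k\ne i}(1-p_k)\Big(1-\sum_{k\ne i}\frac{p_k}{1-p_k}\Big), \tag{6}$$
extended by continuity to $p_k=1$. This is nonnegative if all the other $p_k$ are at most $1/n$, and nonpositive if they are all at least $1/n$.

Let $w_p(x)$ be the probability of the final outcome $x$ when everyone uses $p$. I claim that

- **(S1)** $w_p(1)\le\Pi$, with equality only at $p=1/n$;
- **(S2)** $w_p(x)\le\Pi$ for $2\le x\le n-1$;
- **(S3)** $w_p(0)<\Pi$ unless $p<1/n$, and $w_p(n)<\Pi$ unless $p>1-1/n$.

(S1) holds because $np(1-p)^{n-1}$ has its unique maximum at $1/n$.

For (S2), maximizing over $p$ gives $w_p(x)\le B_x:=\binom nx(x/n)^x(1-x/n)^{n-x}$. For $1\le x\le n-2$, the ratio
$$\frac{B_{x+1}}{B_x}=\frac{(1+1/x)^x}{\big(1+1/(n-x-1)\big)^{n-x-1}}$$
increases with $x$. So $B_x$ is largest at the endpoints, where $B_1=B_{n-1}=(1-1/n)^{n-1}\le\Pi$.

(S3) follows from $w_p(0)\le(1-p)^n$, $w_p(n)\le p^n$ and $(1-1/n)^n<\Pi$.

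Next, number the places in the order of decisions $0,\dots,n-1$. Suppose that at outcome $x$ a level occupies the set of places $K$, and that this level and any level before it contribute when unalarmed. Place $j\in K$ is then alarmed with probability $1-\theta^j$. Switching this level's action under alarm from shirking to contributing influences nobody else. The move therefore has constant $\Delta$, and its resistance is
$$L(p,x,K)=(1-\alpha)\,\theta\,w_p(x)\,\frac1n\sum_{j\in K}(1-\theta^j). \tag{7}$$
A sole leader is never alarmed, so for her level the move is empty and $L=0$. Put
$$R^*=L\big(1/n,\,1,\,\{1,\dots,n-1\}\big).$$
Then $0<R^*=O(\varepsilon)$.

**Step 2: $R(\mathcal M)=R^*$ for small $\varepsilon$.** Fix $\sigma\in\mathcal M$ and a mutant $\tau\notin\mathcal M$ with claiming probability $p'$. First set $\varepsilon=0$. Say that $\tau$ *conforms* if a lone $\tau$-player among $\sigma$-players always makes the contribution decision that $\sigma$ would make in her situation.

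A lone conforming player earns $r-1$ if $x=1$ and 0 otherwise. By (6), the probability of $x=1$ is $\Pi$ whatever $p'$ is. Her expected payoff thus equals the residents'. Every departure from conformity lowers it:

- A sole leader who shirks loses $r-1$.
- An unalarmed follower who shirks when $x=1$ removes $n/2$ contributions on average, including her own. She loses $r/2-1>0$.
- When $x\ne1$, the first level has at least two members and so contains a resident. No resident then contributes, whatever the mutant does. By contributing she loses $1-\alpha$.

A nonconforming mutant therefore has $\Delta(0)<0$.

Suppose $\tau$ conforms. Since $0<1/n<1$, a lone $\tau$-player meets, with positive probability, every outcome and place compatible with $p'$. By induction along the order of decisions, all members of any mixed group then decide as $\sigma$ would. They all earn $(r-1)\mathbf 1\{x=1\}$. The expectation of this common payoff has derivative $n\Delta(f)$ in $f$, so
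$$nI(1)=(r-1)\big(w_{p'}(1)-\Pi\big).$$
By (S1), this is negative unless $p'=1/n$.

All mutants considered so far have positive resistance at $\varepsilon=0$. Their resistance therefore exceeds $R^*$ for small $\varepsilon$.

It remains to consider conforming mutants with $p'=1/n$. Conformity leaves open only the action of an alarmed follower at $x=1$ and those of an unalarmed non-claimant at $2\le x\le n-1$. The latter situations never occur in a mixture of $\sigma$ and $\tau$, even with mistakes. Since $\tau\notin\mathcal M$, it contributes as an alarmed follower at $x=1$. Its resistance is exactly $R^*$.

**Step 3: every strategy outside $\mathcal M$ has a path to $\mathcal M$ of total resistance below $R^*$.** It suffices to reach $\mathcal M$ or some $D_p$. Indeed, $D_p\to D_{1/n}$ is neutral. Making unalarmed followers contribute at $x=1$ is then neutral too, because the leader still shirks. Finally, making the sole leader contribute has $\Delta\equiv(r-1)\Pi/n$ at $\varepsilon=0$. This move is favored for small $\varepsilon$ and ends in $\mathcal M$.

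Given any strategy, first remove all its contributions under alarm. This move has $\Delta\ge0$, and hence zero resistance. Call the result $\sigma$ and its claiming probability $p$.

In the mistake-free play of $\sigma$, each level at each outcome either contributes entirely or shirks entirely. If the first level shirks, so does the second. Let $X$ be the set of outcomes $x$ with $w_p(x)>0$ at which the first level contributes. For $x\in X$, let $K_x$ be the last level that contributes. There are four cases.

*Case A: $X$ is empty.* Nobody contributes, and $\sigma\to D_p$ is neutral.

*Case B: $p\in\{0,1\}$ and $X$ is nonempty.* Let $p=0$, so that $X=\{0\}$. Move neutrally to the strategy $\tau$ that has $p=0$, agrees with $\sigma$ at $x=0$, and contributes unconditionally at every other outcome. At $\varepsilon=0$, in any mixture of $\tau$ and $D_1$, the $\tau$-players always contribute and the $D_1$-players never do. So $\tau\to D_1$ has $\Delta\equiv1-\alpha$, and it is favored for small $\varepsilon$. For $p=1$, use the outcome $n$ and the mutant $D_0$ in the same way.

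*Case C: $0<p<1$ and $L(p,x,K_x)<R^*$ for some $x\in X$.* Let $\sigma'$ be $\sigma$ modified so that level $K_x$ contributes at outcome $x$ even when alarmed. The move $\sigma\to\sigma'$ has resistance $L(p,x,K_x)$.

Define $\sigma''$ to have the same $p$ and to ignore alarms altogether. At every outcome and level it takes the action of the mistake-free play of $\sigma$, except that it shirks in level $K_x$ at outcome $x$.

Consider a mixture of $\sigma'$ and $\sigma''$ at $\varepsilon=0$. At other outcomes, and before level $K_x$ at outcome $x$, both types reproduce the play of $\sigma$. Within $K_x$, the $\sigma'$-players contribute and the $\sigma''$-players shirk, regardless of alarms. Any later level shirks regardless of alarms. Hence
$$\Delta\equiv(1-\alpha)\,w_p(x)\,|K_x|/n>0,$$
and $\sigma'\to\sigma''$ is favored for small $\varepsilon$. Since $\sigma''$ ignores alarms, the move $\sigma''\to D_p$ has $\Delta\ge0$. The total resistance is $L(p,x,K_x)<R^*$.

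*Case D: $0<p<1$, $X$ is nonempty, and $L(p,x,K_x)\ge R^*$ for all $x\in X$.* When $2\le x\le n-1$, each level omits some place $j\ge1$. Then (S2) and (7) give $L<R^*$, so such an $x$ is not in $X$. By (S1) and (S3),

- $1\in X$ requires $p=1/n$ and $K_1=\{1,\dots,n-1\}$;
- $0\in X$ requires $p<1/n$;
- $n\in X$ requires $p>1-1/n$.

These conditions exclude one another, so $X$ has one element. If $X=\{1\}$, then $\sigma\in\mathcal M$.

If $X=\{0\}$, lower $p$ to 0 and keep the contribution rule. At $\varepsilon=0$, all members of a mixed group earn $(r-1)\mathbf 1\{x=0\}$. The outcome $x=0$ has probability
$$(1-\pi)^{T-1}\prod_i(1-p_i).$$
All $p_i$ are below $1/n$, so by (6) this strictly increases when one member switches from $p$ to 0. The move is favored for small $\varepsilon$ and leads to Case B.

If $X=\{n\}$, raise $p$ to 1. The outcome $x=n$ has probability $(1-\pi)^{T-1}\prod_ip_i$, and all $p_i$ exceed $1/n$. By (6), this move is again favored for small $\varepsilon$ and leads to Case B.

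There are finitely many strategies, so one bound on $\varepsilon$ serves for all of them. Steps 2 and 3 and Lemma 2 give $\mu_N(\mathcal M)\to1$.

**Step 4: the case $r<2$.** From $\sigma\in\mathcal M$, move to the strategy with $p=1/n$ that contributes only as sole leader, and from there to $D_{1/n}$. The gains of these moves are $\Pi$ times those of $\sigma^*\to(\theta,0,0)\to D$ on a chain. For a chain, $\alpha\lambda_2(0)=r/2<1$. By facts 3 and 4 in the proof of Theorem 1, both moves are favored for small $\varepsilon$.

Against $D_{1/n}$, every mutant has $\Delta(0)\le0$. So $\varphi_N(\{D_{1/n}\})\to0$ by Lemma 1, and Lemma 2 gives $\mu_N(\sigma)\to0$. ∎

## 4 General Discussion

### 4.1 Empirical basis of the model

The model suits settings in which people decide one after another, news of shirking spreads, and only the top of the order is evident. Experiments on leading by example find that later contributions respond to a leader's (Güth et al., 2007). In a test of the Gallice–Monzón game, Anwar and Georgalos (2023) classified about a quarter of their subjects as following the equilibrium rule and only a small minority as free riders. These studies bear on the assumptions of the model. They do not test its evolutionary predictions.

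### 4.2 Implications

In this model, the top and the bottom of a hierarchy have different functions. An evident leader lets cooperation start. While she shirks, her followers' willingness to follow a good example costs nothing and can spread by drift. Once it has spread, setting the example pays. Uncertain rank below her lets cooperation last, because each follower expects others to depend on her conduct.

This separates two claims of the earlier models. The advantage of undivided leadership is confirmed and explained: a follower who answers to two leaders adds nothing to $\lambda_1$. The claim that more hierarchical groups cooperate more is reversed among single-leader groups, by (5). The star, which receives the highest score from Lee et al., is the worst such structure here.

In the game of Theorem 2, their cooperation probability $H_n(x)$ no longer has to be assumed. Evolution sets it to 1 at $x=1$ and to 0 elsewhere, up to mistakes. A mimic fails because her own shirking stops the contributions of those after her.

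The long-run selection of cooperation in both theorems rests on strict inequalities between resistances, and resistances vary continuously with payoffs. For fixed $\varepsilon$, it therefore survives sufficiently small rates of accidental contribution or garbled signals, and a sufficiently small cost of claiming.

### 4.3 Limitations and future directions

The results do not rescue the simultaneous game. They also take the hidden order within a level as given, so members cannot choose to wait or count their predecessors.

Mutations are rare, and $N\to\infty$ is taken at fixed $\varepsilon$. Theorem 2 concerns the long run and gives no bound on the waiting time. It covers deterministic contribution rules that depend on the final signaling outcome, and claiming probabilities that are constant across rounds. Randomized rules in that game, frequent mutation and cyclic dominance remain open.

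Finally, the threshold 2 does not depend on group size, but the tolerable rate of mistakes does. Whenever Theorem 1(a) applies, the share of followers who contribute is below $\theta^{n/r}$ (Section 5.3). Nearly full cooperation thus requires $\varepsilon$ to be small compared with $r/n$.

## 5 Appendix

### 5.1 Proofs of the two lemmas

*Proof of Lemma 1.* Let $\Delta_N(i)$ be the mutant's payoff advantage when there are $i$ mutants. The ratio of the downward to the upward transition probability is $e^{-\beta\Delta_N(i)}$. The absorption formula for birth–death chains gives
$$\frac1{\rho_N}=\sum_{j=0}^{N-1}\exp\Big(-\beta\sum_{i=1}^j\Delta_N(i)\Big).$$
Sampling $n-1$ partners with and without replacement differs by $O(1/N)$ in total variation. So $\Delta_N(i)=\Delta(i/N)+O(1/N)$, uniformly in $i$. Since $\Delta$ is a polynomial, the inner sum is $NI(j/N)+O(1)$, and
$$\frac1{\rho_N}=\Theta\Big(\sum_{j=0}^{N-1}e^{-\beta NI(j/N)}\Big).$$
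The largest term is $\Theta(e^{\beta NR})$, which gives the general bounds. The other claims follow from the same sum.

- For a favored move, it is bounded by a convergent geometric series.
- For a neutral move, it equals $N$.
- For a weakly favored move, every term is at most 1, and for each $\delta>0$ the terms with $j\ge\delta N$ total $o(1)$. The sum is therefore $o(N)$.
- If $\Delta(0)\le0$, then $I(s)\le Cs^2$ for some $C$. The terms with $j\le\sqrt N$ are bounded away from 0, so the sum diverges. ∎

*Proof of Lemma 2.* Cut the path at its first entry into $U$. This only strengthens the bound, since the omitted factors are at most 1. Stationarity gives
$$\mu_N(\sigma_{i+1})\ge\mu_N(\sigma_i)\,M(\sigma_i,\sigma_{i+1})\,\rho_N(\sigma_i,\sigma_{i+1}).$$
The stationary flow into $U$ is therefore at least a constant times $\mu_N(\sigma_0)\prod_i\rho_N(\sigma_i,\sigma_{i+1})$. It equals the flow out of $U$, which is at most $\varphi_N(U)$. The last assertion follows from Lemma 1. ∎

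### 5.2 Proof of Proposition 1

(i) Every follower is alarmed with probability at least $\varepsilon$. If the strategy ever contributes under alarm, removing those contributions is favored.

Otherwise, let $d$ be the greatest depth at which contributions occur with positive probability. Consider the mutant that shirks at depth $d$ and is otherwise the same. It only adds alarms, so nobody deeper contributes in any mixture. Actions at depth $d$ do not influence members at depth $d$ or less. The mutant therefore saves $1-\alpha$ with a positive probability that does not depend on $f$, and it is favored.

(ii) At $D$, every mutant has $u>0$ or $z>0$. By (2) and (3), $R(\{D\})$ is positive even at $\varepsilon=0$.

From any strategy, lowering $z$ to 0 is favored. Let $s_v$ be the number of superiors of position $v$. Then (3) gives
$$(\Gamma_u+\Gamma_y)(y,y,0)=\sum_vy^{s_v}\big[\alpha(1+s_v)-1\big],$$
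where the sum is over all positions. The argument of fact 4 yields a move of zero resistance to $D$ or to $\sigma^*$. From $\sigma^*$, the path (4) has resistance $O(\varepsilon)$. Lemma 2 applies for small $\varepsilon$. ∎

### 5.3 Two calculations

*Stability in Mark's game.* In the payoff formulas in the appendix of Lee et al., a group with $i$ status cooperators obtains a leader with probability $i/(i+n-1)$. In a population of cooperators, the payoffs are therefore
$$W(C)=c+\frac{n(b-c)}{2n-1},\qquad W(D)=c+\frac{(n-1)b}{2n}.$$
So $W(C)>W(D)$ exactly when $b/c>2n^2/(3n-1)$.

*The cost of mistakes.* Under $\sigma^*$, the share of followers who contribute is $h=|F|^{-1}\sum_{v\in F}\theta^{1+t_v+a_v}$. Let $\omega_v$ be probability weights on $F$ proportional to $\theta^{t_v+a_v}$. By Jensen's inequality,
$$\frac1h=\sum_{v\in F}\omega_v\,\theta^{-(1+t_v+a_v)}\ge\theta^{-\lambda_2}.$$
If $\lambda_2>n/r$, then $h<\theta^{n/r}$.

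## References

Anwar, C. M. S., Bruno, J., Foucart, R., and SenGupta, S. (2023). Efficient public good provision between and within groups. arXiv:2303.10514.

Anwar, C. M. S., and Georgalos, K. (2023). Position uncertainty in a sequential public goods game: An experiment. arXiv:2308.00179.

Boyd, R. (1989). Mistakes allow evolutionary stability in the repeated prisoner's dilemma game. *Journal of Theoretical Biology*, 136, 47–56.

Can status evolve to organize cooperation? (2026). *Journal of Mathematical Sociology*, in press.

Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies*, 67, 17–45.

Fudenberg, D., and Imhof, L. A. (2006). Imitation processes with small mutations. *Journal of Economic Theory*, 131, 251–262.

Gallice, A., and Monzón, I. (2019). Co-operation in social dilemmas through position uncertainty. *Economic Journal*, 129, 2137–2154.

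Güth, W., Levati, M. V., Sutter, M., and van der Heijden, E. (2007). Leading by example with and without exclusion power in voluntary contribution experiments. *Journal of Public Economics*, 91, 1023–1042.

Henrich, J., Chudek, M., and Boyd, R. (2015). The Big Man Mechanism: How prestige fosters cooperation and creates prosocial leaders. *Philosophical Transactions of the Royal Society B*, 370, 20150013.

Lee, H.-W., Chang, Y.-P., and Chiang, Y.-S. (2020). Status hierarchy and group cooperation: A generalized model. arXiv:2004.00944.

Mark, N. P. (2018). Status organizes cooperation: An evolutionary theory of status and social order. *American Journal of Sociology*, 123, 1601–1634.

Mones, E., Vicsek, L., and Vicsek, T. (2012). Hierarchy measure for complex networks. *PLoS ONE*, 7, e33799.

Nishihara, K. (1997). A resolution of N-person prisoners' dilemma. *Economic Theory*, 10, 531–540.

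Traulsen, A., Nowak, M. A., and Pacheco, J. M. (2006). Stochastic dynamics of invasion and fixation. *Physical Review E*, 74, 011909.

van Veelen, M. (2012). Robustness against indirect invasions. *Games and Economic Behavior*, 74, 382–393.
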